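# The structure of fixed point sets and effective local rates for the Krasnoselski-Mann iteration in finite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a nonexpansive selfmapping of a closed convex set $C$ in a finite-dimensional normed space, with non-empty fixed point set $F$. For strictly convex norms $F$ is convex. We determine its generic local structure for arbitrary norms, with no smoothness assumption on $f$.

A dense open subset of $F$ is locally a Lipschitz graph, and the Hausdorff dimension of $F$ is the largest dimension of these graphs. If $C$ is a polyhedron, for instance the whole space, then $F$ is flat on a dense open subset: locally, a linear projection of norm at most one maps it isometrically onto an open part of a subspace. For general $C$ flatness can fail everywhere, as we show by an example in dimension 7.

It follows that the fixed points computable from $f$ are dense in $F$. Moreover, near each point at which $F$ is a Lipschitz graph, the Krasnoselski-Mann iteration has a rate of convergence which is uniform in the starting point and computable from $f$, the scalars of the iteration and finitely many rational numbers.

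## 1 General introduction

Kohlenbach [14] separates two steps in the solution of an equation: the construction of approximate solutions, and the passage from these to an exact one. For nonexpansive mappings on bounded convex sets he shows that the first step is effective, with bounds that are independent of the mapping, the starting point and the space. On compact sets the second step is effective if the solution is unique. For nonexpansive mappings it is not uniformly effective, even on $[0,1]$, and [14] traces this to the non-uniqueness of fixed points.

This suggests a geometric question: *in what ways can the fixed points of a nonexpansive mapping fail to be unique?* Suppose that near one of its points the fixed point set is a graph over an open subset of $\mathbb R^k$. Then $k$ rational linear equations restore uniqueness locally, and the second step becomes effective there.

For Lipschitz constants larger than 1 there need not be such a point. Already in the plane there are computable mappings of this kind without computable fixed points ([3]). We show that for Lipschitz constant 1 such points are dense in the fixed point set, for every finite-dimensional norm.

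## 2 Fixed point sets of nonexpansive mappings

Throughout, $X$ is a finite-dimensional real normed space, $C\subseteq X$ is closed and convex, $f:C\to C$ is nonexpansive, and $F:=\{z\in C: f(z)=z\}$ is non-empty. The Krasnoselski-Mann iteration is
$$x_{n+1}:=(1-\lambda_n)x_n+\lambda_nf(x_n),\qquad \lambda_n\in[0,1].$$

Without strict convexity $F$ can be irregular. Take $\mathbb R^2$ with the maximum norm and any 1-Lipschitz functions $a\le b$. Then
$$f(s,t):=\big(s,\max(a(s),\min(t,b(s)))\big)$$
is nonexpansive, and $F$ is the region between the graphs of $a$ and $b$. This region may be pinched along an arbitrary closed set, and it may be a curve which is $C^1$ on no interval.

The basic general result is Bruck's theorem [5] that $F$ is a nonexpansive retract of $C$. More precise descriptions are known under additional assumptions:

- Akian and Gaubert [1] treat convex monotone additively homogeneous mappings.
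- Descombes and Pavón [10] describe the injective subsets of $\ell_\infty$.
- Lins [18] shows that $F$ is isometric to an affine subspace if $f:X\to X$ is real analytic and the norm is polyhedral.

On the computational side, Neumann [19] proved that computable nonexpansive mappings have computable fixed points in finite-dimensional *uniformly convex* spaces, where $F$ is convex.

We prove the following for all norms on $X$.

**(I)** On a dense open subset, $F$ is locally a Lipschitz graph. The Hausdorff and topological dimensions of $F$ agree and are attained on this subset (theorem 3.5).

**(II)** If $C$ is a polyhedron, then on a dense open subset $F$ is locally an isometric graph over the range of a linear projection of norm at most one. For general $C$ this holds for the part of $F$ in the relative interior of $C$ (theorem 4.2). In the boundary, $F$ can be a nowhere flat Riemannian ball (theorem 4.5).

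**(III)** Near each of the graph points in (I), the iteration has a rate of convergence which is computable from $f$, $(\lambda_n)$ and finitely many rational numbers (theorem 5.2). The fixed points computable from $f$ are dense in $F$ (corollary 5.3).

The proof of (I) uses opposite distance functions as coordinates, an idea familiar from the strainers of Alexandrov geometry [6]. We have no curvature bound to supply such functions, and obtain them instead from Baire's theorem and the compactness of the dual ball. The proof of (II) rests on the fact that, near one fixed point, $f$ preserves the cone over the face of the unit ball that points to another.

## 3 Regular points for arbitrary convex domains

We write $B(x,r)$ for closed balls in $X$, and $|\cdot|$ for the $\ell_1$-norm on $\mathbb R^k$. We put $s^\pm:=\max(\pm s,0)$ and
$$J(v):=\{\varphi\in X^*:\|\varphi\|\le1,\ \varphi(v)=\|v\|\}.$$

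Topological dimension is denoted by $\dim$. We use four facts from [11].

- (D1) If $K$ is compact and all continuous maps uniformly close to a continuous $\theta_0:K\to\mathbb R^n$ have a zero, then $\dim K\ge n$.
- (D2) A countable union of compact sets of dimension $<n$ has dimension $<n$.
- (D3) A subset of $\mathbb R^n$ of dimension $n$ has interior points.
- (D4) Hausdorff dimension is at least topological dimension.

**Theorem 3.1 (Ishikawa [12])** *For a nonexpansive selfmapping of a compact convex subset of a normed space, the iteration with $\lambda_n=\frac12$ converges to a fixed point.*

The intersection of $C$ with a ball around a fixed point is compact and invariant. Hence
$$P(z):=\lim_{n\to\infty}\big(\tfrac12(I+f)\big)^n(z)$$
defines a nonexpansive retraction $P:C\to F$, which we call the *Krasnoselski retraction* of $f$. It maps every closed convex $f$-invariant set into itself.

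**Definition 3.2** *A point $x\in F$ is regular of dimension $k$ if some linear $L:X\to\mathbb R^k$ restricts to a bi-Lipschitz map from an open neighbourhood of $x$ in $F$ onto an open subset of $\mathbb R^k$.*

The regular points of each dimension form an open subset of $F$.

The next construction applies to any non-empty closed set $A\subseteq X$. Topological notions refer to $A$ or $A\times A$. For each $\delta\in\{1,\frac12,\frac13,\dots\}$ fix a finite $\delta$-net $N_\delta=-N_\delta$ in the dual unit ball. For $\psi\in N_\delta$ and $O$ in a countable base of $X$ put
$$\begin{aligned}
Z(\psi,\delta)&:=\{(z,y)\in A\times A:\exists\varphi\in J(z-y)\ (\|\varphi-\psi\|\le\delta)\},\\
U(\psi,\delta)&:=\{z\in A:\exists y\in A\ (\|z-y\|<\delta\wedge(z,y)\in\operatorname{int}Z(\psi,\delta))\},\\
U'(O,\delta)&:=\{z\in A:\exists y\in A\ (0<\|y-z\|<\delta\wedge \tfrac{y-z}{\|y-z\|}\in O)\}.
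\end{aligned}$$
The sets $Z(\psi,\delta)$ are closed, and the other sets are open.

**Definition 3.3** *A point of $A$ is generic if it lies on the boundary of none of the sets $U(\psi,\delta)$ and $U'(O,\delta)$.*

By Baire's theorem the generic points form a dense $G_\delta$ subset of $A$.

**Lemma 3.4** *Let $x$ be a generic point of $A$. There are $k\ge0$, $c\ge1$ and a linear map $L:X\to\mathbb R^k$, bi-Lipschitz on a neighbourhood of $x$ in $A$, with the following property.*

*For every $\eta>0$ there are $r>0$, points $y_1^\pm,\dots,y_k^\pm\in A\setminus B(x,2r)$ and finitely many non-empty open subsets $Y_j$ of $A$, contained in $B(x,\eta)$, for which the following holds. For $z\in B(x,r)$ and $|t|\le r$ put*
$$m(t,z):=z+\sum_{i=1}^k\Big(t_i^+\frac{y_i^+-z}{\|y_i^+-z\|}+t_i^-\frac{y_i^--z}{\|y_i^--z\|}\Big).$$
*Suppose that $z\in A\cap B(x,r)$, $w\in X$, $\|w-z\|\le|t|\le r$ and $\beta\ge0$. If each $Y_j$ contains a point $y$ with $\|w-y\|\le\|m(t,z)-y\|+\beta$, then*
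$$|L(w-z)-t|\le\eta|t|+c\beta.\tag{1}$$

Note that $m(t,z)$ is a convex combination of $z$ and the $y_i^\pm$, and that $\|m(t,z)-z\|\le|t|$.

**Proof:** *Step 1: a symmetric norming set.* Fix $\delta$ and put
$$\Psi:=\{\psi\in N_\delta: x\in U(\psi,\delta)\cap U(-\psi,\delta)\}.$$
Since $x$ is generic, it has an open neighbourhood $W$ in $A$, of diameter $<\delta$, which is disjoint from every $U(\psi,\delta)$ not containing $x$. After shrinking $W$, we find for each $\psi\in\Psi$ a non-empty open set $Y_\psi\subseteq A\cap B(x,\delta)$ with $W\times Y_\psi\subseteq Z(\psi,\delta)$.

The finitely many closed sets $Z(\psi,\delta)$ cover $A\times A$, so the union of their interiors is dense. Suppose that $(z,z')\in W\times W$ lies in $\operatorname{int}Z(\psi,\delta)$. Then $(z',z)$ lies in $\operatorname{int}Z(-\psi,\delta)$. Thus $W$ meets both $U(\psi,\delta)$ and $U(-\psi,\delta)$, and so $\psi\in\Psi$.

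In particular $\Psi=-\Psi$ is non-empty, and $p_\delta:=\max_{\psi\in\Psi}\psi$ is a seminorm with $p_\delta\le\|\cdot\|$. By density,
$$p_\delta(z-z')\ge(1-\delta)\|z-z'\|\qquad(z,z'\in W).\tag{2}$$

*Step 2: convex combinations.* Let $\psi\in\Psi$ and $y\in Y_\psi$. For $z\in W$ some element of $J(z-y)$ is $\delta$-close to $\psi$. Hence
$$\|v-y\|\ge\|z-y\|+\psi(v-z)-\delta\|v-z\|\qquad(z\in W,\ v\in X).\tag{3}$$
Let $m=\sum\mu_iz_i$ be a convex combination of points of $W$, let $z\in W$, and put $\sigma:=\sum\mu_i\|z_i-z\|$. We apply (3) with $(z_i,z)$ in place of $(z,v)$ and average. This gives
$$\|m-y\|\le\sum\mu_i\|z_i-y\|\le\|z-y\|+\psi(m-z)+\delta\sigma.$$
Suppose that $\|w-z\|\le\sigma$ and $\|w-y\|\le\|m-y\|+\beta$. Comparison with (3) for $v:=w$ yields $\psi(w-m)\le2\delta\sigma+\beta$. If each $Y_\psi$ contains such a $y$, we obtain
$$p_\delta(w-m)\le2\delta\sigma+\beta.\tag{4}$$

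*Step 3: the map $L$.* Along a sequence $\delta\to0$ the seminorms $p_\delta$ converge, uniformly on the unit sphere, to a seminorm $p$. Let $T$ be the set of limits of vectors $(z'-z)/\|z'-z\|$, where $z\ne z'$ tend to $x$ in $A$. Then $T=-T$, and $p=1$ on $T$ by (2).

Choose a maximal family $v_1,\dots,v_k\in T$ which is linearly independent modulo $\ker p$. Choose a linear $L:X\to\mathbb R^k$ which vanishes on $\ker p$ and maps $v_i$ to the $i$-th unit vector. Then $|Lv|\le c\,p(v)$ for some $c\ge1$ and all $v$.

Each $v\in T$ is, modulo $\ker p$, a non-zero combination of the $v_i$. So $L$ has no zero on $T$. By compactness of the unit sphere, $L$ is bi-Lipschitz on a neighbourhood of $x$ in $A$.

*Step 4: the points $y_i^\pm$.* If $v\in T\cap O$, then $x$ lies in the closure of $U'(O,\delta)$ for every $\delta$. Being generic, $x$ lies in $U'(O,\delta)$ itself. Thus each $v\in T$ is a limit of directions $(y-x)/\|y-x\|$ with $y\to x$ in $A$. (This is Choquet's theorem [7] on contingent and paratingent cones.)

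Given $\eta$, put $\varepsilon:=\eta/(5c)$. Choose $\delta\le\varepsilon$ such that $|p-p_\delta|\le\varepsilon\|\cdot\|$, and take $W$ and the sets $Y_\psi$ from step 1. Choose $y_i^\pm\in W\setminus\{x\}$ and then $r>0$ such that $A\cap B(x,r)\subseteq W$, $y_i^\pm\notin B(x,2r)$ and
$$\Big\|\frac{y_i^\pm-z}{\|y_i^\pm-z\|}\mp v_i\Big\|\le\varepsilon\qquad(z\in B(x,r)).$$
For $z,t,w$ as in the lemma, (4) applies to $m:=m(t,z)$ with $\sigma=|t|$. Since $\|w-m\|\le2|t|$, we get $p(w-m)\le4\varepsilon|t|+\beta$. Also $p(m-z-\sum t_iv_i)\le\varepsilon|t|$. Adding these estimates and applying $L$ proves (1). □

If $A\subseteq F$, then all points of $Y_j$ are fixed by $P$. So $w:=P(m(t,z))$ satisfies the hypotheses with $\beta=0$, and
$$|L(P(m(t,z))-z)-t|\le\eta|t|\qquad(z\in A\cap B(x,r),\ |t|\le r).\tag{5}$$

**Theorem 3.5** *Let $f$ be a nonexpansive selfmapping of a closed convex subset of a finite-dimensional normed space, with fixed point set $F\neq\emptyset$. Put $n:=\dim F$.*

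1) *The regular points form a dense open subset of $F$.*
2) *$F$ is a countable union of compact sets, on each of which some linear map into $\mathbb R^n$ is bi-Lipschitz. In particular, $F$ has Hausdorff dimension $n$.*
3) *There are regular points of dimension $n$.*

**Proof:** Let $x$ be a generic point of a non-empty closed set $A\subseteq F$. Apply lemma 3.4 with $\eta=\frac12$, and let $0<\rho\le r$. Suppose that $\theta:F\cap B(x,\rho)\to\mathbb R^k$ is continuous and that $|\theta(z)-L(z-x)|\le\rho/2$ for all $z$. By (5),
$$t\mapsto t-\theta(P(m(t,x)))$$
maps $\{|t|\le\rho\}$ into itself. By Brouwer's theorem, $\theta$ has a zero. Hence $k\le n$ by (D1). Taking $\theta(z):=L(z-x)-u$, we also get
$$L(F\cap B(x,\rho))\supseteq Lx+\{u:|u|\le\rho/2\}.\tag{6}$$

1) Take $A:=F$. Then $L$ is bi-Lipschitz on a neighbourhood of $x$ in $F$. By (6), the image of each smaller neighbourhood contains a neighbourhood of $Lx$. So every generic point of $F$ is regular.

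2) Call a compact subset of $F$ *good* if some linear map into $\mathbb R^n$ is bi-Lipschitz on it. Let $G$ be the union of all open subsets of $F$ which are covered by countably many good sets. By the Lindelöf property, $G$ itself is covered by countably many good sets.

Suppose that $A:=F\setminus G$ is non-empty, and let $x$ be generic in $A$. For small $\rho$ the set $A\cap B(x,\rho)$ is good. Then $F\cap B(x,\rho)$ is covered by countably many good sets, so $x\in G$. This is a contradiction. The statement on Hausdorff dimension follows with (D4).

3) We may assume $n\ge1$. By 2), (D2) and (D3), $F$ contains a set $\Sigma$ homeomorphic to a closed $n$-ball. If $\Sigma$ has interior points relative to $F$, then 1) gives a regular point of dimension $n$. We assume that it has none and show that $\dim F\ge n+1$.

*Arcs leaving $\Sigma$.* By assumption there is a countable dense set $S\subseteq\Sigma$ such that each $b\in S$ is a nearest point in $\Sigma$ to some $z_b\in F\setminus\Sigma$. Put
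$$\gamma_b(s):=P\Big(b+s\frac{z_b-b}{\|z_b-b\|}\Big)\qquad(0\le s\le\|z_b-b\|).$$
Then $\|\gamma_b(s)-b\|\le s$ and $\|\gamma_b(s)-z_b\|\le\|z_b-b\|-s$. Therefore $\operatorname{dist}(\gamma_b(s),\Sigma)=s$.

By a diagonal argument there is a sequence $h\to0$ along which, for every $b\in S$, the curves $(\gamma_b(hs)-b)/h$ converge uniformly in $s\in[0,1]$ to a curve $w_b$. These limits lie in a compact set of curves. So for each $\eta>0$ we can split $S$ into finitely many classes, within each of which the $w_b$ differ by at most $\eta$. The interiors in $\Sigma$ of the closures of these classes have dense union.

By Baire's theorem we can choose a generic point $x$ of $A:=\Sigma$, not on the boundary sphere, such that for every $\eta$ one such class is dense in a neighbourhood of $x$.

*Choice of the data.* Take $k,c,L$ from lemma 3.4. We know that $k\le n$ and that $L$ is injective on $\Sigma$ near $x$. By invariance of domain, $k=n$ and $L|_\Sigma$ has a continuous local inverse $\iota$ on a neighbourhood of $Lx$.

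Fix $\eta$ with $\eta(1+\|L\|+5c)\le\frac18$, and a corresponding class $S'$ which is dense near $x$. Apply the lemma with a parameter at most $\eta$, so small that every $Y_j$ contains a point $b_j\in S'$. Choose $b\in S'$ so close to $x$ that $\|b-x\|<r$ and $b$ lies in the range of $\iota$.

Let $h$ be a sufficiently small member of our sequence. Define a path $\alpha:[-1,1]\to F\cap B(x,r)$ by
$$\alpha(s):=\gamma_b(hs),\qquad\alpha(-s):=\iota(L\gamma_b(hs))\qquad(0\le s\le1).$$

**Claim:** If $|t|\le(1+\|L\|)h$ and $s\in[-1,1]$, then
$$|L(P(m(t,\alpha(s)))-\alpha(s))-t|\le h/8.\tag{7}$$

For $s\le0$ this follows from (5). For $s\ge0$ put $a:=\alpha(s)-b$ and $m':=m(t,b+a)$. If $h$ is small then, uniformly in $s$ and $t$,
$$\|\gamma_{b_j}(hs)-b_j-a\|\le2\eta h,\qquad\|m'-m(t,b)-a\|\le\eta h.$$
The first estimate holds because $b,b_j\in S'$. The second holds because its left side is $O(h^2)$.

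Put $w:=P(m')-a$. Since $b+a\in F$, we have $\|w-b\|\le|t|$. Since $\gamma_{b_j}(hs)\in F$, we have
$$\|w-b_j\|\le\|P(m')-\gamma_{b_j}(hs)\|+2\eta h\le\|m'-\gamma_{b_j}(hs)\|+2\eta h\le\|m(t,b)-b_j\|+5\eta h.$$
Now (1), with $z:=b$ and $\beta:=5\eta h$, proves the claim.

*An additional dimension.* For $|u|\le h/4$ and $s\in[-1,1]$ put
$$\Phi(u,s):=P\big(m(u+L(\alpha(1)-\alpha(s)),\ \alpha(s))\big).$$
By (7), $|L(\Phi(u,s)-\alpha(1))-u|\le h/8$. Since $L\alpha(-1)=L\alpha(1)$, we also have $\|\Phi(u,\pm1)-\alpha(\pm1)\|\le h/4$. So the distance of $\Phi(u,s)$ from $\Sigma$ is at most $h/4$ for $s=-1$, and at least $3h/4$ for $s=1$.

Let $(\theta_1,\theta_2)$ be a continuous map on the image of $\Phi$ which is within $h/8$ of
$$z\mapsto\big(L(z-\alpha(1)),\ \operatorname{dist}(z,\Sigma)-h/2\big)\in\mathbb R^{n+1}.$$
Consider $(u,s)\mapsto(u-\theta_1(\Phi(u,s)),\ s-\theta_2(\Phi(u,s)))$, with the last coordinate truncated to $[-1,1]$. This is a selfmapping of the domain of $\Phi$, so it has a fixed point. The signs of $\theta_2$ exclude $s=\pm1$ there. Hence $(\theta_1,\theta_2)$ has a zero, and (D1) gives $\dim F\ge n+1$. □

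## 4 Flatness of the fixed point set for polyhedral domains

We call $C$ *conical at* $x$ if it coincides near $x$ with a closed convex cone with vertex $x$. This holds at every relative interior point of $C$. It holds at every point of a polyhedron, that is, of a finite intersection of closed half-spaces. We allow $C=X$.

**Definition 4.1** *A point $x\in F$ is flat if there is a linear projection $\Pi$ on $\operatorname{span}(C-C)$, with $\|\Pi\|\le1$, such that $z\mapsto\Pi(z-x)$ maps an open neighbourhood of $x$ in $F$ isometrically onto an open subset of the range of $\Pi$.*

**Theorem 4.2** *Let $G$ be an open subset of $F$ at each point of which $C$ is conical. Then the flat points in $G$ form a dense open subset of $G$. In particular, if $C$ is a polyhedron, the flat points are open and dense in $F$.*

**Proof:** Openness is clear. By theorem 3.5 and Rademacher's theorem, it suffices to show that a regular point $x\in G$ is flat if the local inverse $\iota$ of $L|_F$ is differentiable at $Lx$.

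We may assume $x=0$ and $k\ge1$. Let $V$ be the range of $D\iota(0)$, a subspace of dimension $k$. Then
$$\operatorname{dist}(z,V)=o(\|z\|)\quad(z\in F),\qquad\operatorname{dist}(v,F)=o(\|v\|)\quad(v\in V).\tag{8}$$
In particular $P(v)=v+o(\|v\|)$ for $v\in V\cap C$.

Choose $R>0$ such that $C$ agrees with a closed convex cone in $B(0,R)$, and put $D:=C\cap B(0,R)$. By (8) this cone contains $V$, so $V\cap B(0,R)\subseteq D$.

By the Arzelà-Ascoli theorem, the maps $w\mapsto P(tw)/t$ converge uniformly on $D$, along some sequence $t\to0$, to a nonexpansive map $\xi$. By (8), $\xi(D)\subseteq V\cap B(0,R)$. Thus
$$N:=\xi\circ P$$
is a nonexpansive selfmapping of $D$ with values in $V$.

*Step 1: invariant sets.* Let $y\in F\setminus\{0\}$. There is a unique face of the unit ball which contains $y/\|y\|$ in its relative interior ([20], §18). Let $K_y$ be the cone over this face. It is closed and convex, and every $\psi\in J(y)$ agrees with the norm on it.

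Since $y$ is in the relative interior of $K_y$, there is $\rho_y\in(0,\min(R,\|y\|)]$ such that $y-w\in K_y$ whenever $w\in K_y$ and $\|w\|\le\rho_y$. For such $w$,
$$\|w\|+\|y-w\|=\|y\|.\tag{9}$$
Conversely, by the definition of a face, every $w$ satisfying (9) belongs to $K_y$.

For $0<r\le\rho_y$ consider the compact convex set
$$S(y,r):=\{w\in D\cap K_y:\|w\|=r\}.$$
It contains $ry/\|y\|$. The map $P$ fixes $0$ and $y$. So for $w\in S(y,r)$, neither summand in (9) increases when $w$ is replaced by $P(w)$. By the triangle inequality neither decreases. Hence $P$ maps $S(y,r)$ into itself.

Applying this with $tr$ in place of $r$ and letting $t\to0$, we see that $\xi$ maps $S(y,r)$ into itself as well. The same then holds for $N$, and for the Krasnoselski retraction $Q$ of $N$.

*Step 2: $P$ is isometric near $0$ in $V$.* By (8) there are $y_1,\dots,y_l\in F\setminus\{0\}$ such that every unit vector of $V$ is within $\frac12$ of some $u_i:=y_i/\|y_i\|$. Choose $\psi_i\in J(y_i)$ and put $r:=\min_i\rho_{y_i}$. By step 1, $\psi_i(Q(ru_i))=r$.

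Let $v\in V$ with $\|v\|=r$, and choose $i$ with $\|v-ru_i\|\le r/2$. Then
$$\psi_i(v)\ge r/2,\qquad\psi_i(Q(v))\ge r/2.$$
So the segment from $v$ to $Q(v)$ avoids $V_0:=\{v'\in V:\|v'\|<r/2\}$. The map $Q$ takes values in $V$, and the homotopy invariance of Brouwer's degree gives $Q(V\cap B(0,r))\supseteq V_0$.

Thus every $v\in V_0$ is a fixed point of $N$, that is,
$$\xi(P(v))=v,\qquad N(P(v))=v\qquad(v\in V_0).\tag{10}$$
Since $P$ and $\xi$ are nonexpansive, $P$ is an isometry on $V_0$. Invariance of domain, applied to $L\circ P$, shows that $P$ maps neighbourhoods of $0$ in $V_0$ onto neighbourhoods of $0$ in $F$.

*Step 3: the inverse isometry is linear.* The argument with extreme points used here is known from uniqueness proofs for bicombings ([9],[2]). Choose a basis $e_1,\dots,e_k$ of $V$ consisting of extreme points of the unit ball of $V$. Choose $a>0$ such that
$$M:=\Big\{\sum t_je_j:|t_j|\le a\Big\}\subseteq V_0.$$
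We claim that for all $v_i\in M$ and all convex weights $\mu_i$,
$$N\Big(\sum\mu_iP(v_i)\Big)=\sum\mu_iv_i.\tag{11}$$

We prove this by induction on $j$, for families $(v_i)$ whose members agree in all coordinates beyond the $j$-th. For $j=0$ it is (10).

For the induction step, let $q$ be the left side of (11) and $\bar v$ the right side. Let $v_i^\pm$ and $\bar v^\pm$ arise from $v_i$ and $\bar v$ by replacing the $j$-th coordinate by $\pm a$. The induction hypothesis applies to both families $(v_i^\pm)$, so
$$\|q-\bar v^\pm\|\le\sum\mu_i\|v_i-v_i^\pm\|=\|\bar v-\bar v^\pm\|.$$
The point $\bar v$ lies on the segment $[\bar v^-,\bar v^+]$, whose direction $e_j$ is extreme. So $\bar v$ is the only point of $V$ satisfying both inequalities, and $q=\bar v$.

By (11), $N$ is affine on $H:=\operatorname{conv}P(M)$. Since $N(0)=0$, it agrees on $H$ with a linear map $\Lambda:E\to V$, where $E:=\operatorname{span}H$. For $v\in V$ we have $P(tv)/t\to v$ as $t\to0$. Hence $V\subseteq E$ and $\Lambda v=v$.

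*Step 4: extension of $\Lambda$.* We average derivatives, as in Lindenstrauss [17]. The set $D$ has interior points in $Y:=\operatorname{span}C$. By Rademacher's theorem, $N$ has almost everywhere in $D$ a derivative $N':Y\to V$ of norm at most 1.

Let $\nu$ be normalized Lebesgue measure on $D$. Let $\chi$ be a smooth probability density on $E$, with compact support in the relative interior of $H$. For $0<t<1$ put
$$\Pi_t:=\int_D\int_EN'((1-t)v+tw)\,\chi(v)\,dv\,d\nu(w).$$
This is a linear map $Y\to V$ of norm at most 1. For $e\in E$, integration by parts gives
$$(1-t)\Pi_te=-\int_D\int_EN((1-t)v+tw)\,\partial_e\chi(v)\,dv\,d\nu(w).$$
As $t\to0$, the right side tends to $-\int_E\Lambda v\,\partial_e\chi(v)\,dv=\Lambda e$.

So any cluster point $\Pi$ of $\Pi_t$ as $t\to0$ extends $\Lambda$. It is a projection onto $V$ of norm at most 1, and $\Pi(P(v))=v$ on $M$. Together with step 2 this shows that $0$ is flat. □

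**Remark 4.3** The conclusion cannot be strengthened to local convexity or smoothness. Let $\Pi$ be a projection of $X$ onto $V$ of norm at most 1, and let $g:V\to X$ be any nonexpansive map with $\Pi\circ g=I$. Then $g\circ\Pi$ is nonexpansive and has fixed point set $g(V)$. The case $a=b$ of the example in section 2 is of this form.

**Corollary 4.4** *The Hausdorff dimensions of the non-empty fixed point sets of nonexpansive mappings $X\to X$ are exactly the ranks of the linear projections on $X$ of norm at most one.*

**Proof:** By theorem 3.5, the regular points of dimension $\dim F$ form a non-empty open set. By theorem 4.2 it contains a flat point. The converse is trivial. □

Some assumption on $C$ is necessary in theorem 4.2.

**Theorem 4.5** *There are a 7-dimensional normed space, a compact convex subset $C$ and a nonexpansive $f:C\to C$ such that no non-empty open subset of $F$ is isometric to an open subset of a normed space.*

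**Proof:** Consider the Euclidean cone over the round 2-sphere of radius 2. It is a CAT(0) space ([4], II.3.14). Away from the vertex it is $(0,\infty)\times S^2$ with the metric $ds^2+4s^2g_{S^2}$. The planes tangent to the spheres have sectional curvature $-3/(4s^2)$.

Let $M$ be the closed ball of radius $\frac1{10}$ around a point $o$ with $s=1$. It is geodesically convex. On a neighbourhood of $M$ the cone formula for the distance reads
$$d((r,u),(s,v))^2=r^2+s^2-2rs\,(2\langle u,v\rangle^2-1).$$
So all functions $d(x,\cdot)^2$ belong to the 8-dimensional space $\mathcal E$ of functions on $M$ spanned by $1$, $s^2$ and the $sv_iv_j$. Differentiating in $x$ along a unit tangent vector $e$, we see that $\mathcal E$ also contains
$$h_{x,e}(y):=\langle\exp_x^{-1}y,e\rangle.$$
These functions are 1-Lipschitz, because $\exp_x^{-1}$ is nonexpansive in a CAT(0) space.

Give $\{h\in\mathcal E:h(o)=0\}$ the Lipschitz norm, and let $X$ be its dual. The evaluation map $j:M\to X$ is nonexpansive. It is isometric, since $h_{x,e}(y)-h_{x,e}(x)=d(x,y)$ if $e$ points from $x$ to $y$. Put $C:=\operatorname{conv}j(M)$.

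Write $z\in C$ as $\int j\,d\mu$ with a finitely supported probability measure $\mu$. The function
$$E_z(x):=\tfrac12\int d(x,y)^2\,d\mu(y)$$
depends only on $z$. Along unit speed geodesics its second derivative is at least 1. So it has a unique minimizer $b(z)$ in $M$, the centre of mass of [13].

Let $z'=\int j\,d\mu'$ be another point, with $\ell:=d(b(z),b(z'))>0$. Let $e$ point from $b(z)$ to $b(z')$, and put $h:=h_{b(z),e}$. At $b(z)$, the derivative of $E_z$ in direction $e$ is non-negative, and that of $E_{z'}$ is at most $-\ell$. This means that $\int h\,d\mu\le0$ and $\int h\,d\mu'\ge\ell$. Hence
$$\ell\le\int h\,d(\mu'-\mu)\le\|z'-z\|.$$

So $f:=j\circ b$ is nonexpansive, and $F=j(M)$. If an open subset of $M$ were isometric to an open subset of a normed space, comparison of tangent spaces would show that the norm is Euclidean. The curvature would then vanish there, which it does not. □

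## 5 Effective rates of convergence near regular points

We identify $X$ with $\mathbb R^d$. The norm need not be computable. A *description* of $f$ is an enumeration of rational open boxes whose union is the complement of the graph
$$\Gamma:=\{(z,f(z)):z\in C\}\subseteq\mathbb R^{2d}.$$
If $C$ is co-r.e. closed and $f$ is computable in the usual sense, then $f$ has a computable description.

We put $\tau_n:=\sum_{i<n}\lambda_i(1-\lambda_i)$ and use the following sharpening of the bound for bounded sets in [14].

**Theorem 5.1 (Cominetti, Soto, Vaisman [8])** *For a nonexpansive selfmapping $f$ of a convex set of diameter $\Delta$ in a normed space, $\|x_n-f(x_n)\|\le\Delta/\sqrt{\pi\tau_n}$.*

**Theorem 5.2** *There is one algorithm with the following property. For every $f$ as in section 2 and every regular point $x\in F$ there are $r>0$ and a finite list of rational numbers such that, from this list and any description of $f$, the algorithm computes*

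1) *a sequence of fixed points whose closure is a neighbourhood of $x$ in $F$;*
2) *a function $\omega:\mathbb Q_{>0}\to\mathbb Q_{>0}$ such that, for all $x_0\in C\cap B(x,r)$, all $(\lambda_i)$ in $[0,1]$ and all $n$,*
$$\tau_n\ge\omega(\varepsilon)^{-2}\ \to\ \forall m\ge n\ (\|x_m-x_n\|\le2\varepsilon).$$

**Proof:** Let $L$ map a neighbourhood $G$ of $x$ in $F$ onto the open set $\Omega$ as in definition 3.2, with inverse $\iota$. If $L'$ is close to $L$, then $L'\circ\iota-I$ has Lipschitz constant at most $\frac12$. Then $L'\circ\iota$ is bi-Lipschitz and has open image. So we may assume that $L$ is a rational matrix.

Choose closed rational boxes $B_0\subseteq B_1$ with $x$ in their interiors, and a closed rational box $Q\subseteq\Omega$ with $Lx$ in its interior, such that
$$F\cap B_1\subseteq G,\qquad\iota(Q)\subseteq B_1,\qquad L(B_0)\subseteq Q.$$
Choose $\kappa\in\mathbb N$ with $\kappa^{-1}\|\cdot\|_\infty\le\|\cdot\|\le\kappa\|\cdot\|_\infty$. The finite list consists of $L,B_0,B_1,Q$ and $\kappa$.

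We use twice a standard consequence of compactness. If a closed subset of a given box is presented by an enumeration of its complement and is empty, then its emptiness is detected after finitely many steps.

1) For rational $u\in Q$, the point $\iota(u)$ is the only $z\in B_1$ with $(z,z)\in\Gamma$ and $Lz=u$. To compute it within $\varepsilon$, search for a rational point $q$ such that
$$\{z\in B_1:(z,z)\in\Gamma,\ Lz=u,\ \|z-q\|_\infty\ge\varepsilon\}=\emptyset.$$
This yields a sequence $(q_i)$ of fixed points whose closure is $\iota(Q)\supseteq F\cap B_0$.

2) Given $\varepsilon$, consider the compact sets
$$\{(z,w)\in\Gamma: z\in B_0,\ \|z-w\|_\infty\le2^{-j},\ \forall i\le j\ (\|z-q_i\|_\infty\ge\varepsilon/\kappa)\}.$$
They decrease with $j$ and have empty intersection. Search for a $j$ for which the set is empty, and put $\omega(\varepsilon):=2^{-j}/\kappa$. Then
$$\forall z\in C\cap B_0\ \big(\|z-f(z)\|\le\omega(\varepsilon)\to\operatorname{dist}(z,F)<\varepsilon\big).$$
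Thus $\omega$ is a modulus of regularity in the sense of [16], and we conclude as in that paper.

Choose $r\le\frac12$ with $B(x,r)\subseteq B_0$. The set $C\cap B(x,r)$ is convex and $f$-invariant, and has diameter at most 1. If $\tau_n\ge\omega(\varepsilon)^{-2}$, theorem 5.1 gives $\|x_n-f(x_n)\|\le\omega(\varepsilon)$. So there is $q\in F$ with $\|x_n-q\|<\varepsilon$. Since $\|x_m-q\|$ is non-increasing in $m$, the claim follows. □

**Corollary 5.3** *Let $f$ be a nonexpansive selfmapping of a closed convex subset of $\mathbb R^d$, for any norm. Suppose that $f$ has a fixed point and a computable description.*

1) *The computable fixed points are dense in $F$.*
2) *If $(\lambda_n)$ is computable, $\tau_n\to\infty$ and $(x_n)$ converges to a regular point, then $(x_n)$ has a computable rate of convergence.*

**Proof:** Part 1) follows from theorems 3.5 and 5.2. In 2), the iteration enters the ball $B(x,r)$ around its limit at some index. Add this index to the finite list and apply theorem 5.2 to the remaining sequence. □

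**Remark 5.4** The restrictions in these statements are necessary.

- *The finite list.* No algorithm computes a fixed point from $f$ alone, even on $[0,1]$ ([14],[15]).
- *Regularity of the limit.* Let $(a_n)$ be a computable increasing sequence in $(0,1)$ with non-computable limit $a$, and put $f(s):=s+\sum_{n\ge0}2^{-n-1}(a_n-s)^+$ on $[0,1]$.  Then $F=[a,1]$, and the iteration from $0$ with $\lambda_n=\frac12$ converges to $a$. Examples of this kind appear in [19].
- *Finite dimension.* There are computable nonexpansive selfmappings of the Hilbert cube without computable fixed points ([19]).

## 6 Evaluation of the results

**Results on the geometry of $F$.** Theorems 3.5 and 4.2 provide, for every finite-dimensional norm, a substitute for the convexity of $F$ in strictly convex spaces. Apart from this classical case, the closest earlier result known to us is that of Lins [18], which needs both a polyhedral norm and an analytic mapping.

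For polyhedral domains, a nonlinear $f$ produces no generic local geometry beyond that of linear projections. Theorem 4.5 shows that for other convex domains it can. Since our proofs of these results use $f$ only through $P$, they are statements about all nonexpansive retracts of $C$.

**Results on effectivity.** The obstruction to the second step observed in [14] turns out to be confined in finite dimensions. It concerns uniformity in $f$, and iterations whose limits lie in a closed nowhere dense subset of $F$. Corollary 5.3 also removes the assumption on the norm from Neumann's theorem [19] on computable fixed points.

The Baire argument gives no bound on the size of the finite list, and we claim no complexity bound for $\omega$. We also leave open whether the set of non-regular points always has Hausdorff dimension at most $\dim F-1$ when $\dim F\ge1$.
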